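# A Trichotomy for Online Conformal Selection with a Reused Calibration Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal selection uses one labeled calibration set to make irreversible selections from a stream while controlling the false discovery rate (FDR). Because selections are acted upon, they can influence later candidates, models and targets, which breaks exchangeability. We determine how many calibration points are then necessary and sufficient for finite-sample FDR control with near-oracle power over $T$ timesteps, without any further labels. For every class of target regions, the answer is $\Theta(\log\log T)$, $\Theta(\sqrt{\log T})$ or $\Theta(\log T)$, according to whether its Littlestone and VC dimensions are finite. We also determine how the answer depends on the time a candidate can spend on the waitlist. Waiting saves at most a constant factor in the first case, while without it the other two rates become $\Theta(\sqrt T)$. A real response with candidate-specific thresholds falls in the middle case. If the threshold varies only with time, the cost is $\Theta(\log\log T)$.

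## 1 Introduction

Screening pipelines use predictive models to decide which candidates deserve an expensive follow-up. *Conformal selection* (Jin & Candès, 2023) calibrates these decisions on labeled data so that the FDR is controlled for any model. Liu et al. (2025) brought it to streams through *Accept-to-Reject Changes* (ARC): a waitlisted candidate may be selected later, but no selection is withdrawn. Their method, OCS-ARC, keeps one calibration set for the entire stream and receives no new labels.

Their guarantee assumes a fixed score and exchangeable data, and they point out that it does not cover dynamic environments. Irreversible selections tend to create such environments:

- In molecular design, a generator is tuned toward the compounds already selected, and the property of interest changes as the project advances.
- In self-training of language models, answers that pass the filter become training data for the next generator and the next scorer.

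Later candidates then depend on the calibration set and may overfit it. This raises two questions. How much calibration data does such a stream need? When does the waitlist reduce that amount?

In this work, we answer both questions for every class of target regions. Suppose that candidates can wait $D$ timesteps. At fixed accuracy, the optimal calibration size has the following order.

| Target class | General $D$ | $D=T$ | $D=1$ |
|---|---|---|---|
| finite Littlestone dimension | $\log\log T$ | $\log\log T$ | $\log\log T$ |
| finite VC, infinite Littlestone | $\sqrt{T/D+\log T}$ | $\sqrt{\log T}$ | $\sqrt T$ |
| infinite VC dimension | $\min\{\sqrt T,\ T/D+\log T\}$ | $\log T$ | $\sqrt T$ |

The complexity of the features and of the models plays no role. The last row is the one closest to classical adaptive data analysis. Our main contributions are the first two rows and the fact that no other rate occurs. We also obtain a matching formula in $T$, $D$ and $d$ jointly for $d$ binary responses.

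## 2 Preliminary

**Problem Setup.** Let $P$ be an unknown distribution on $\mathcal X\times\mathcal Y$, and write $P[f]$ for the mean of $f$. Both spaces are standard Borel, and $\mathcal X$ is infinite. Let $\mathcal A$ be a known class of measurable target regions in $\mathcal Y$. We take it countable to avoid measurability issues.

The selection procedure holds $n$ i.i.d. calibration points from $P$. At each timestep $t\le T$:

1. A *designer* announces a task. It consists of a density ratio $w_t:\mathcal X\to[0,B]$ with $P[w_t]=1$, a score $s_t:\mathcal X\to\{1,\dots,M\}$ and a target $A_t:\mathcal X\to\mathcal A$.
2. Given the entire past, a candidate $(X_t,Y_t)$ is drawn from $w_t(x)P(dx,dy)$. The procedure sees $X_t$ and never sees $Y_t$.
3. The procedure outputs a selection set $\mathcal R_t$ with $\mathcal R_{t-1}\subseteq\mathcal R_t\subseteq[t]$.

The designer may randomize, may know $P$, and may see all earlier candidates, responses and selection sets. It does not see the calibration set or the procedure's internal state. Constant $s_t$ across time and $w_t\equiv1$ give the usual i.i.d. setting, with a score rounded to $M$ levels.

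Let $N_t(x,y)=\mathbb 1\{y\notin A_t(x)\}$. Candidate $t$ is *null* if $N_t(X_t,Y_t)=1$, and we also write $N_t$ for this realized value. Define
$$\mathrm{FDP}_t=\frac{\sum_{j\in\mathcal R_t}N_j}{|\mathcal R_t|\vee1},\qquad \mathrm{FDR}_t=\mathbb E[\mathrm{FDP}_t].$$
For $D\in[T]$, let $\mathrm{TP}_t$ count the non-null $j\le t$ that belong to $\mathcal R_{\min\{t,\,j+D-1\}}$. Thus late selections are allowed and enter the FDP, but earn no power. The case $D=T$ is the ordinary ARC setting.

**The oracle.** Fix a nominal level $q$ and a tolerance $\varepsilon$, and put $q'=q-\varepsilon$. The *gain* and *cost* of a rule $O:\mathcal X\to\{0,1\}$ are
$$G_t(O)=P[w_tO(1-N_t)],\qquad C_t(O)=P[w_tO(N_t-q')].$$
Let $\mathcal O_t$ consist of the $M$ nested rules $\mathbb 1\{s_t\ge a\}$. An oracle that knows $P$ and works at level $q'$ gains
$$v_t=\max\{G_t(O):O\in\mathcal O_t\cup\{0\},\ C_t(O)\le0\}.$$

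**Definition 1.** The *calibration cost* $n^*=n^*(\mathcal A,T,D)$ is the least $n$ for which some randomized procedure satisfies, for every $P$ and every designer,
$$\mathrm{FDR}_t\le q\quad(t\le T),\qquad \mathbb E[\mathrm{TP}_t]\ge\sum_{j\le t}\mathbb E[v_j]-\varepsilon t\quad(t_0\le t\le T).\tag{1}$$

Throughout, we fix $q\in(0,1/2)$, $B\ge2$, $M\ge1$, a sufficiently small $\varepsilon\le\varepsilon_0(q)$, and a sufficiently large constant $t_0$ depending on these four parameters. Implicit constants depend only on $q,B,M,\varepsilon,t_0$ unless stated otherwise.

**Two dimensions.** The cost depends on how many yes-or-no questions about one response the targets can ask.

**Definition 2.** A *question tree* of depth $k$ assigns a region $A_z\in\mathcal A$ to every binary string $z$ of length less than $k$. It is required that, for each $z\in\{0,1\}^k$, some response $y$ satisfies
$$\mathbb 1\{y\in A_{z_1\cdots z_{i-1}}\}=z_i\quad\text{for all } i\le k.$$
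Let $\lambda$ be the supremum of the depths of question trees. Let $\nu\le\lambda$ be the supremum over trees that use one region per level.

These are the Littlestone and VC dimensions of the dual class of $\mathcal A$. We assume $\nu\ge1$, which only excludes $\mathcal A\subseteq\{\emptyset,\mathcal Y\}$.

**Example 3.** A single target has $\lambda=\nu=1$. On $\{0,1\}^d$, any class containing the targets $\{y_k=1\}$, $k\le d$, has $\lambda=\nu=d$. Half-lines $(c,\infty)$ have $\nu=1$ and $\lambda=\infty$. Finite unions of intervals have $\nu=\infty$. Endpoints are taken rational.

## 3 Method

Our procedures have three components:

1. **Testing.** Reused calibration points are accessed only through noisy one-bit tests.
2. **Shortlisting.** The answers guide nested shortlists $\mathcal S_t$ with nearly optimal gain and small total cost.
3. **Release.** Whenever $|\mathcal S_t|$ exceeds a small multiple of $t$ plus a constant, we set $\mathcal R_t=\mathcal S_t$. Otherwise $\mathcal R_t=\mathcal R_{t-1}$.

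Below, $\alpha$ is a small constant and $\zeta=\alpha^2/(BM)$.

**Tests.** A *statistic* $\phi(P)$ is a finite average of terms $\max_aP[f_a]$, each involving at most $2M$ known functions with $|f_a|\le2B$. A *test of $\phi$ at level $l$* returns either *alarm* or *silence*. For a small constant gap $\xi\le\zeta^2$, an alarm is *correct* if $\phi(P)>l$, and silence is correct if $\phi(P)<l+\xi$. Lemma B.1 answers $m$ adaptive tests with at most $K$ alarms from $O(\sqrt K\log(2+m/K))$ points.

**Shortlisting without waiting.** When $\lambda<\infty$, we maintain a predictor $h(x,A)\in[0,1]$ of the event $Y\notin A$. It can be corrected only $O(\lambda)$ times. The difficulty is to find these corrections promptly with few tests. Algorithm 1 halves the time between tests after an alarm and lengthens it slowly otherwise, so that $O(\lambda+\log T)$ tests suffice.

> **Algorithm 1.** Set $\ell=1$ and $\mu=0$. Repeat:
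>
> 1. Let the block $E$ be the next $\lfloor\ell\rfloor$ timesteps. For each $j\in E$ in turn, put $h_j(x)=h(x,A_j(x))$ and $S_j=\mathbb 1\{1-h_j>\mu(h_j-q')\}$. Shortlist $j$ if $S_j(X_j)=1$. Add $\zeta S_j(X_j)(h_j(X_j)-q')$ to $\mu$ and project onto $[0,1/\alpha]$.
> 2. Test the mean of $\frac1{B|E|}\sum_{j\in E}w_jS_j(N_j-h_j)$ at level $\zeta$.
> 3. Draw $j\in E$ and $O\in\mathcal O_j$ uniformly. Test the mean of $-\frac1Bw_jO(N_j-h_j)$ at level $\zeta$.
> 4. If either test alarms, update $h$ using one alarming function (Appendix B.3) and set $\ell\leftarrow\max\{1,\ell/2\}$. Otherwise set $\ell\leftarrow(1+\zeta)\ell$.

**Shortlisting from the waitlist.** When $\lambda=\infty$, every task can ask something new about the response. Waiting lets us examine many tasks together. If $\nu<\infty$, their labels at any given $x$ are approximately described by $O(\nu)$ bits. We learn to impute these labels and average the imputations over *later* candidates.

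> **Algorithm 2.** Skip a constant number of timesteps. Thereafter, an epoch starting after time $t$ has length $\min\{D,\lfloor\alpha t\rfloor\}$. At the end of each epoch $E$:
>
> 1. Form estimates $\hat C_j(O)\in[-1,1]$ for $j\in E$ and $O\in\mathcal O_j$ (Appendix B.5).
> 2. Test $\mathrm{Err}(E)=|E|^{-1}\sum_{j\in E}\max_O|C_j(O)-\hat C_j(O)|$ at level $\zeta^2$. On an alarm, shortlist nobody from $E$.
> 3. Otherwise, apply to each $X_j$ the largest rule with $\hat C_j(O)\le l_j$, or the zero rule if there is none. The $l_j$ are independent and uniform on $[0,\alpha]$.

**Theoretical guarantee.** Put
$$r=T/D+\log T.$$

**Theorem 4 (Trichotomy).** *For every class $\mathcal A$, as $T\to\infty$ and uniformly in $D\in[T]$,*
$$n^*\asymp\begin{cases}\log\log T,&\lambda<\infty,\\ \sqrt r,&\nu<\infty=\lambda,\\ \min\{\sqrt T,r\},&\nu=\infty.\end{cases}$$
*The constants may depend on $\mathcal A$. The upper bounds hold with the stronger guarantee $\mathbb E[\max_{t\le T}\mathrm{FDP}_t]\le q$. The lower bounds hold even if the feature distribution is known.*

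The trichotomy follows from a bound that is uniform over classes.

**Theorem 5.** *For all $T$ above a constant, all $D\in[T]$ and all $\mathcal A$:*

*(a) If $\lambda\le r$, then $n^*\asymp\sqrt\lambda\,\log\big(2+\frac{\log T}\lambda\big)$.*

*(b) If $\lambda>r$, then*
$$\max\big\{\sqrt r,\ \min\{\sqrt\nu,\sqrt T,r\}\big\}\ \lesssim\ n^*\ \lesssim\ \min\{\sqrt\lambda,\sqrt{\nu r},\sqrt T,r\}.$$

*In particular, for $d$ binary responses as in Example 3,*
$$n^*\asymp\min\Big\{\sqrt d\,\log\Big(2+\frac{\log T}d\Big),\ \sqrt T,\ \frac TD+\log T\Big\}.\tag{2}$$

Both theorems are proved in Appendix D.1.

**Remark 6.** By Eq. (2), an unlimited waitlist saves more than a constant factor exactly when $d\gg\log^2T$. For one real response with candidate-specific thresholds, $n$ calibration points last for $\Theta(n^2)$ timesteps if $D=1$. They last for $\exp(\Theta(n^2))$ timesteps if $D=T$.

**Extension to common targets.** The targets of Liu et al. (2025) are a threshold $c_t$ or a multivariate region, neither of which depends on $x$. Call targets *common* if each $A_t$ is constant in $x$. They may still be chosen adaptively.

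**Theorem 7.** *If the designer is restricted to common targets, then $n^*\asymp\log\log T$ when $\nu<\infty$, and $n^*\asymp\min\{\sqrt T,r\}$ when $\nu=\infty$. The constants may depend on $\mathcal A$.*

The proof is in Appendix D.2. The first case covers thresholds, orthants, balls and half-spaces.

## 4 Related Work

**Online selection and feedback.** Fischer et al. (2024) formulated ARC procedures and the online BH rule used by OCS-ARC. Later work on online conformal selection treats label feedback (Lu et al., 2025) and hierarchical streams (Sun et al., 2026). Our designer follows the feedback covariate shift model of Fannjiang et al. (2022) and Prinster et al. (2024), who study prediction sets.

**Adaptive data analysis.** Data reuse was formalized by Dwork et al. (2015) and Hardt & Ullman (2014). At constant accuracy, $T$ adaptive queries require and can be answered with order $\sqrt T$ samples (Steinke & Ullman, 2015; Dagan & Kur, 2022). Gribelyuk et al. (2026) improve the dependence on accuracy. Batched queries appear in Dwork et al. (2015), Livni (2022) and Lyu & Talwar (2024). On a finite domain, private multiplicative weights (Hardt & Rothblum, 2010) costs order $\sqrt{\log|\mathcal X\times\mathcal Y|}\,\log T$, which Lyu & Talwar (2024) show is essentially tight for general queries. Our bounds for selection do not depend on $\mathcal X$, and the first regime is exponentially smaller in $T$.

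**Sources of techniques.** Lemma B.1 combines the sparse vector idea with the information stability argument of Feldman & Steinke (2018); see also Blanc (2023). Correcting a predictor after failed tests follows Hardt & Rothblum (2010) and Hébert-Johnson et al. (2018). Random levels are used as in Impagliazzo et al. (2022), and the cover in Theorem 7 as in Alon et al. (2019). The lower bounds adapt the fingerprinting codes of Tardos (2003) and Steinke & Ullman (2015), with groups composed as in Bun et al. (2014). The same two dimensions give a trichotomy, with different rates, for mistakes in transductive online learning (Hanneke et al., 2023).

## 5 Conclusion

The cost of reusing a calibration set for irreversible selection is governed by two dimensions of the target class and by how long candidates can wait. Our results are theoretical and are sharp at fixed $q,\varepsilon,B,M$. We have not optimized the dependence on these parameters, and the constants are large. We also assume that the density ratios are known and bounded.

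# Appendix

## A Standard Tools

**(T1) Hoeffding's lemma and Ville's inequality.** Suppose martingale differences each lie conditionally in an interval of length at most 3. A sum $Z$ of $k$ consecutive differences satisfies $\mathbb E[e^{\alpha Z}\mid\text{past}]\le e^{9\alpha^2k/8}$. With probability at least $1-\alpha$, the $t$-th partial sum is at most $2\alpha t+\alpha^{-1}\log(1/\alpha)$ for all $t$.

**(T2) Exponential weights** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). With $W$ experts, $R$ rounds, and losses in an interval of length one in each round, the weighted average has regret at most $\sqrt{R\log W/2}$.

**(T3) Littlestone experts** (Ben-David et al., 2009). For $R\ge\lambda$ there are at most $(eR/\lambda)^\lambda$ experts, each reading regions one at a time and outputting a bit for each, with the following property. For every $y$ and every sequence of $R$ regions, some expert outputs $\mathbb 1\{y\notin A\}$ on every region $A$ of the sequence.

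**(T4) Covering** (Haussler, 1995). A set of binary vectors of VC dimension at most $\nu$ has a $\beta$-cover in normalized Hamming distance of size at most $e(\nu+1)(2e/\beta)^\nu$.

**(T5) Nets** (Assouad, 1983; Blumer et al., 1989). If $\nu<\infty$, there is $n_0=n_0(\nu,\zeta)$ such that, with probability at least $1-\zeta$, any two regions that agree on $n_0$ i.i.d. responses differ on a set of probability at most $\zeta$.

## B Upper Bounds

### B.1 Answering tests

**Lemma B.1.** *Fix $\xi,\delta\in(0,1)$ and let $1\le K\le m$. Using $n=O_{\xi,\delta}(\sqrt K\log(2+m/K))$ dedicated calibration points, one can answer adaptive tests until $m$ tests or $K$ alarms have occurred, so that all answers are correct with probability at least $1-\delta$.*

*Proof.* Let $\hat P$ be the empirical distribution of the points $Z=(Z_1,\dots,Z_n)$. Put
$$\rho=\sqrt{K/m},\qquad b=\tfrac3\xi\log(1+2/\rho),\qquad \Psi(x)=\min\{\pi/2,\ \rho(e^{b\max(x,0)}-1)\}.$$
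Raise an alarm with probability $\sin^2\psi$, where $\psi=\Psi(\phi(\hat P)-l-\xi/3)$. We have $\Psi=0$ on $(-\infty,0]$ and $\Psi=\pi/2$ on $[\xi/3,\infty)$. The answer is therefore correct whenever $|\phi(\hat P)-\phi(P)|\le\xi/3$.

*One answer.* Let $\psi'$ be the angle obtained when $Z_i$ is replaced by a fixed point. Put $u=4Bb/n$, which we may assume is at most $1/8$. The replacement changes $\phi(\hat P)$ by at most $4B/n$, and $\log(\Psi+\rho)$ is $b$-Lipschitz. Hence
$$|\psi-\psi'|\le\Delta:=2u(\psi'+\rho)<\pi/4.$$
Let $\psi''$ be the projection of $\psi'$ onto $[\Delta,\pi/2-\Delta]$. It does not depend on $Z_i$. Also $|\psi-\psi''|\le2\Delta$ and $\sin2\psi''\ge\Delta$, so
$$|\sin^2\psi-\sin^2\psi''|=|\sin(\psi-\psi'')\sin(\psi+\psi'')|\le6\Delta\sin2\psi''.$$
Bounding KL divergence by $\chi^2$ divergence, and using $\psi'+\rho\le e^u(\psi+\rho)$, gives
$$\mathrm{KL}\big(\mathrm{Ber}(\sin^2\psi)\,\|\,\mathrm{Ber}(\sin^2\psi'')\big)\le144\Delta^2\lesssim u^2(\sin^2\psi+\rho^2).$$

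*All answers.* Let $W$ consist of the answers and all random seeds other than $Z$ and the alarm coins. Then $W$ determines every tested statistic. The expected sum of $\sin^2\psi$ over the tests equals the expected number of alarms, which is at most $K$. Also $m\rho^2=K$. Independence of the $Z_i$ and the chain rule now bound the mutual information:
$$I(Z;W)\le\sum_iI(Z_i;W\mid Z_{-i})\lesssim nu^2K\lesssim b^2K/n.$$

For a fixed statistic, $\mathbb E|\phi(\hat P)-\phi(P)|\le4MB/\sqrt n$. By McDiarmid's inequality, for $n$ above a constant the deviation exceeds $\xi/3$ with probability at most $e^{-cn}$. If $Z$ and $W$ were independent, some tested statistic would thus deviate with probability at most $me^{-cn}\le e^{-cn/2}$. Here we used $\log m\lesssim\sqrt K\log(2+m/K)$.

By data processing, the actual probability is at most $(I(Z;W)+\log2)/(cn/2)$. This is at most $\delta$ when the constant in $n$ is large enough. ∎

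Below we take $\delta\le\zeta$ and write $\mathcal G$ for the event that all answers are correct. Tests beyond the budget return silence. The budgets will be chosen so that this never happens on $\mathcal G$.

### B.2 Releasing the shortlist

Call nested shortlists $\mathcal S_t$ *$\eta$-accurate* if the following hold for a constant $c_\eta>0$ independent of $T,D,\mathcal A$.

- With probability at least $1-\eta$, we have $\sum_{j\in\mathcal S_t}(N_j-q')\le\eta t+c_\eta$ for all $t\le T$.
- For each $t\le T$, the count $\mathrm{TP}_t$ computed from the shortlists has mean at least $\sum_{j\le t}\mathbb Ev_j-\eta t-c_\eta$.

**Lemma B.2.** *An $\eta$-accurate shortlist with $\eta=\varepsilon^2/6$ yields a procedure satisfying Eq. (1) and $\mathbb E\max_t\mathrm{FDP}_t\le q$.*

*Proof.* Release at time $t$ if $|\mathcal S_t|\ge(2/\varepsilon)(\eta t+c_\eta)$. With probability at least $1-\eta$, every released set has FDP at most $q'+\varepsilon/2$. Since $\eta\le\varepsilon/2$, the FDP claim follows.

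Consider the candidates shortlisted at times up to $t$ at which there was no release. They all belong to the shortlist at the last such time, so there are at most $(2/\varepsilon)(\eta t+c_\eta)$ of them. All others are selected as soon as they are shortlisted. The total loss is at most $(3/\varepsilon)(\eta t+c_\eta)$, which is at most $\varepsilon t$ for $t\ge6c_\eta/\varepsilon^2$. ∎

It therefore suffices to construct $O(\alpha)$-accurate shortlists for every small $\alpha$.

**Lemma B.3.** *An $O(\alpha)$-accurate shortlist can be obtained without waiting from $M$ tests per timestep, and hence from $O(\sqrt T)$ points.*

*Proof.* Before looking at $X_j$, test every $C_j(O)$ at level 0. Apply the largest rule whose test is silent, or the zero rule if there is none. On $\mathcal G$ this rule contains the oracle's rule and has cost less than $\xi$. The cost bound follows from (T1), and the expected loss of gain is at most $\delta t$. Apply Lemma B.1 with $K=m=MT$. ∎

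### B.3 Analysis of Algorithm 1

**Lemma B.4.** *If $\lambda<\infty$, an $O(\alpha)$-accurate shortlist can be obtained without waiting from $O(\sqrt\lambda\log(2+\log T/\lambda))$ points.*

*Proof.* **Updating the predictor.** Each tested function has the form
$$\sigma(x,y)=\frac1{|F|}\sum_{j\in F}g_j(x)\big(N_j(x,y)-h(x,A_j(x))\big),\qquad|g_j|\le1.$$
Choose an integer $K_0=O(\lambda)$ with $K_0\ge\lambda$ and $\sqrt{K_0\lambda\log(eK_0/\lambda)/2}\le\zeta K_0$.

For each $x$, run exponential weights over the experts of (T3), with one round per update and at most $K_0$ rounds. In a round, draw $j\in F$ uniformly, present $A_j(x)$, and charge each expert $-g_j(x)$ times its bit. Define $h(x,A)$ as the weighted prediction that would be made on $A$ in the next round, averaged over all earlier draws.

Averaging (T2) over the draws shows that $K_0$ updates would satisfy $\sum_{k\le K_0}\sigma_k(x,y)\le\zeta K_0$ for every $(x,y)$. On $\mathcal G$, each update has $P[\sigma_k]>\zeta$. Hence there are fewer than $K_0$ updates on $\mathcal G$.

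**Counting blocks.** Use Lemma B.3 up to time $t_1=\lceil(K_0+1)/\zeta\rceil$, and Algorithm 1 afterwards. Fix $t>t_1$. All sums over $j$ below run over $t_1<j\le t$.

A silent block $E$ raises $\ell$ by at most $2\zeta|E|$. So the total increase of $\ell$ by time $t$ is at most $2\zeta t$, and $\ell\le1+2\zeta t$. A block with an alarm lowers $\ell$ by at least $(|E|-1)/2$, and the total decrease cannot exceed the total increase. On $\mathcal G$, the blocks with alarms and the unfinished block therefore contain at most
$$(4\zeta t+K_0)+(1+2\zeta t)\le7\zeta t\tag{3}$$
timesteps.

Next, $\log\ell$ rises by $\log(1+\zeta)$ after silence and falls by at most $\log2$ after an alarm. There are thus $O(\lambda+\log T)$ blocks. Including the first $t_1$ timesteps, budgets $K=O(\lambda)$ and $m=O(\lambda+\log T)$ suffice. Lemma B.1 gives the stated number of points.

**Cost.** Put $e_j(O)=P[w_jO(N_j-h_j)]$, so $|e_j|\le1$. On $\mathcal G$, the average of $e_j(S_j)$ over a silent block is at most $3B\zeta$. (The bound $2B\zeta$ holds; the slack is used in Appendix D.2.) Together with Eq. (3), this gives
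$$\sum_je_j(S_j)\le10\alpha t\quad\text{on }\mathcal G.\tag{4}$$

Let $\mu_j$ be the value of $\mu$ used at time $j$, and let $c_j=S_j(X_j)(h_j(X_j)-q')$. Expanding $(\mu_{j+1}-\mu)^2$ and summing gives, for every $\mu\in[0,1/\alpha]$,
$$\sum_j(\mu-\mu_j)c_j\le\frac{\mu^2}{2\zeta}+\frac{\zeta t}2.\tag{5}$$
The definition of $S_j$ implies $\mu_jc_j\le1$. Taking $\mu=1/\alpha$ yields $\sum_jc_j\le2\alpha t+1/(2\alpha\zeta)$. The realized cost equals $\sum_jc_j+\sum_je_j(S_j)$ plus a martingale. The cost bound follows from Eq. (4) and (T1).

**Gain.** Call $j$ *bad* if $e_j(O)\le-3B\zeta$ for some $O\in\mathcal O_j$. In a block $E$ with $k$ bad timesteps, Step 3 draws such a pair $(j,O)$ with probability at least $k/(M|E|)$. On $\mathcal G$ this draw causes an alarm. By Eq. (3), the expected number of bad timesteps in completed blocks is at most $M(7\zeta+\delta)t$. The unfinished block adds at most $3\zeta t$.

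The rule $S_j$ maximizes $O\cdot[1-h_j-\mu_j(h_j-q')]$ pointwise. Comparing it with the oracle's rule and integrating gives
$$G_j(S_j)\ge v_j+\mu_j\mathbb E[c_j\mid\text{past}]-e_j(S_j)-\tfrac2\alpha\big(3B\zeta+\mathbb 1\{j\text{ bad}\}\big).$$
Sum over $j$ and take expectations. Use Eq. (4), Eq. (5) with $\mu=0$, and $\zeta=\alpha^2/(BM)$. The total loss is $O(\alpha t)$. ∎

### B.4 Analysis of Algorithm 2

**Lemma B.5.** *If every epoch has $|E|\ge\alpha^{-2}$ and $\mathbb E\,\mathrm{Err}(E)\le\alpha\zeta^2$, then Algorithm 2 is $O(\alpha)$-accurate.*

*Proof.* The estimates may depend on $X_j$ through later tasks, so we compare with a rule that does not. Regard $l_j$ as drawn at time $j$. Let $O_j^*$ be the largest rule in $\mathcal O_j\cup\{0\}$ with $C_j(O)\le l_j$. It has cost at most $\alpha$ and gain at least $v_j$.

Call $j$ *borderline* if $l_j$ is within $\zeta$ of $C_j(O)$ for some $O\in\mathcal O_j$. This has conditional probability at most $2M\zeta/\alpha\le2\alpha$. Call $j$ *misestimated* if one of its estimates has error above $\zeta$. In a silent epoch, the algorithm uses $O_j^*$ unless $j$ is borderline or misestimated.

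**Cost.** The variables
$$\Xi_j=O_j^*(X_j)(N_j-q')+\mathbb 1\{j\text{ borderline}\}$$
have conditional means at most $3\alpha$. Let $Z_E$ be the sum of their centered versions over $E$. On $\mathcal G$, a silent epoch has $\mathrm{Err}(E)<2\zeta^2$, and so has at most $2\zeta|E|$ misestimated timesteps. Every epoch therefore contributes at most $Z_E^++5\alpha|E|$ to the cost. By (T1),
$$\mathbb E[e^{\alpha Z_E^+}\mid\text{past}]\le1+e^{9\alpha^2|E|/8}\le e^{2\alpha^2|E|}.$$
By Ville's inequality, with probability at least $1-\alpha$ the sum of $Z_E^+$ over epochs completed by $t$ is at most $2\alpha t+\alpha^{-1}\log(1/\alpha)$ for all $t$.

**Gain.** The initial timesteps and the unfinished epoch lose at most $\alpha t+O(1)$. By Markov's inequality, an epoch alarms with probability at most $\alpha+\delta$, and its expected misestimated fraction is at most $\alpha$. Its expected borderline fraction is at most $2\alpha$. All other decisions agree with $O_j^*$ and meet the deadline. ∎

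### B.5 Estimating costs within an epoch

**Lemma B.6.** *Fix $\eta>0$, and let $\xi,\delta$ be small enough. For any epoch longer than a constant independent of $\mathcal A$, one can achieve $\mathbb E\,\mathrm{Err}(E)\le\eta$ using either (i) $O(1)$ previously unused calibration points, or (ii) $O(\nu)$ tests.*

*Proof.* For (i), the epoch's tasks are independent of $n_0$ unused points. Empirical means give expected error at most $MB/\sqrt{n_0}$.

For (ii), let $\beta$ be small, with $\xi,\delta\le\beta$ and $|E|\ge\beta^{-3}$. Split $E$ into at most $\lceil1/\beta\rceil$ consecutive segments of length at most $\lceil\beta|E|\rceil$. Treat each segment $F$ as follows.

**Step 1: impute labels at the end of $F$.** For each $x$, the vectors $(N_j(x,y))_{j\in F}$, $y\in\mathcal Y$, have VC dimension at most $\nu$. By (T4), we can round them to vectors $(\tilde N_j(x,y))_{j\in F}$ within normalized Hamming distance $\beta$, taking at most $e^{O(\nu)}$ values for each $x$. Use these values as experts at $x$, and let $h_j(x)$ be the weighted average of their $j$-th coordinates.

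Choose $R_0=O(\nu)$ so that the regret in (T2) over $R_0$ rounds is at most $\beta R_0$. Repeat the following $R=\lceil R_0/\beta\rceil$ times:

- Draw $j\in F$, $O\in\mathcal O_j$ and a sign uniformly, and put $g=\pm w_jO/B$.
- Test $P[g(\tilde N_j-h_j)]$ at level $\beta$.
- On an alarm, perform an exponential weights round with loss $-g(x)$ times coordinate $j$.

As in Lemma B.4, there are fewer than $R_0$ alarms on $\mathcal G$.

Suppose that at some iteration a fraction $p$ of the tasks have $\max_O|P[w_jO(\tilde N_j-h_j)]|\ge2B\beta$. With probability at least $p/(2M)$, the tested mean is then at least $2\beta$, which forces an alarm on $\mathcal G$. The expected sum of $p$ over the iterations is therefore at most $2M(R_0+\delta R)$. Keep the predictor from a uniformly chosen iteration. It satisfies
$$\mathbb E\,\frac1{|F|}\sum_{j\in F}\max_O|P[w_jO(N_j-h_j)]|\le3B\beta+4M\beta.\tag{6}$$

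**Step 2: average over later candidates.** It remains to estimate $P[f]$ for $f=w_jO(h_j-q')$. This is a function of $x$ alone, and it is fixed at the last time $e$ of $F$. Let $\Gamma=\beta^{-2}$. For $t\in E$ with $t>e$, put
$$U_t(x)=\min\Big\{1,\ \frac1\Gamma\sum_{e<i\le t}w_i(x)\Big\},\qquad \omega_t(x)=\frac{U_t(x)-U_{t-1}(x)}{w_t(x)}\in[0,1/\Gamma],$$
where $U_e=0$ and $0/0=0$. Let $\hat C_j(O)$ be $\sum_t\omega_t(X_t)f(X_t)$, clipped to $[-1,1]$.

The function $\omega_t$ is determined before $X_t$ is drawn. The conditional means of the summands add up to $P[fU]$, where $U$ is the last $U_t$ in the epoch. Their conditional variances add up to at most $B^2/\Gamma$. Thus
$$\mathbb E\max_O\Big|\sum_t\omega_t(X_t)f(X_t)-P[f]\Big|\le MB\beta+\mathbb E\,P[w_j\mathbb 1\{U<1\}].\tag{7}$$

For each fixed $x$, the segments with $U(x)<1$ form a final stretch of $E$. The first of them has total weight $\sum_jw_j(x)\le B\lceil\beta|E|\rceil$. The remaining ones have combined weight less than $\Gamma$. The average over $j\in E$ of the last term in Eq. (7) is therefore at most $(2B+1)\beta$.

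Together with Eq. (6), this gives $\mathbb E\,\mathrm{Err}(E)=O(BM\beta)$. Choose $\beta$ to make this at most $\eta$. ∎

## C Lower Bounds

Fix a procedure that satisfies Eq. (1) with $n$ points. Let $\gamma=\gamma(q)$ be small, with $1/\gamma$ an integer, and suppose $\varepsilon\le\gamma\le q/2$. In this section, $O(\cdot)$ hides dependence on $q$ only.

The designer will make successful selection require guessing hidden bits. It uses the guesses to identify calibration points and then makes those points uninformative.

### C.1 The construction

Choose positive integers $L$ and $I\ge J$ such that
$$J=1\text{ and }I\le\lambda,\qquad\text{or}\qquad IJ\le\nu.\tag{8}$$
Fix a question tree of depth $IJ$, with one region per level in the second case. We call its levels *questions*. There are $I$ rounds, each using the next $J$ questions.

**Distribution.** Take at least $(n+1)/\gamma$ *types*, split into $L$ equal groups, and let $l(i)$ be the group of type $i$. Draw independent fair bits $\kappa_{ik}$. Let $X=(i,u)$ be uniform over types $i$ and $u\in\{0,1\}$. Its response is a fixed witness of the tree path $(u\oplus\kappa_{ik})_{k\le IJ}$.

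For question $k$, the target at $(i,u)$ is the $k$-th region on this path. The candidate is then non-null exactly when $u\oplus\kappa_{ik}=1$. Eq. (1) holds for every $\kappa$, and hence on average. Let $S$ be the set of types appearing in the calibration set.

**Hidden bits.** Independently for each question $k$ and group $l$, draw $\theta_{kl}$ as follows. It equals $\gamma$ or $1-\gamma$ with probability $(1-\gamma)/2$ each, and is otherwise uniform on $(\gamma,1-\gamma)$. Put $H_{kl}=\mathbb 1\{\theta_{kl}>1/2\}$. Draw independent $b_{ik}\sim\mathrm{Ber}(\theta_{k,l(i)})$.

All types start *active*. Let $b'_{ik}=b_{ik}$ if $i$ is active in the round containing $k$, and $b'_{ik}=0$ otherwise. Put $g_{ik}=\kappa_{ik}\oplus b'_{ik}$.

**Tasks.** For $z\in\{0,1\}^L$, task $(k,z)$ uses question $k$, a constant score and the ratio
$$w(i,u)=2\cdot\mathbb 1\{u=g_{ik}\oplus z_{l(i)}\oplus1\}.$$
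Its candidate has a uniform type $i$ and is non-null exactly when $b'_{ik}=z_{l(i)}$. Tasks are presented in an order fixed in advance.

There is also an *all-null task*, which uses question 1 and $w=2\cdot\mathbb 1\{u=\kappa_{i1}\}$. The designer plays it after the last round.

**Retiring types.** At the end of a round, the designer computes guesses $a_{kl}\in[0,1]$ for that round's questions from the selection sets. For each such question $k$, it adds
$$\mathbb 1\{\gamma<\theta<1-\gamma\}\;a_{k,l(i)}\,\frac{b_{ik}-\theta}{\theta(1-\theta)},\qquad\theta=\theta_{k,l(i)},$$
to the tally of every active type $i$. Each term has absolute value at most $1/\gamma$. Types whose tallies exceed $Z=\sqrt{IJ}/\gamma^2$ then become permanently inactive.

Let $\Delta_k$ be the fraction of types with $b'_{ik}\ne H_{k,l(i)}$.

**Lemma C.1.** *We have $\mathbb E\Delta_k\le4\gamma$. Moreover, if*
$$\frac1{IJL}\sum_{k,l}\mathbb E|a_{kl}-H_{kl}|\le q+O(\sqrt\gamma)\tag{9}$$
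*and $\gamma$ is small enough, then $n\gtrsim L\sqrt{IJ}$.*

*Proof.* By Eq. (8), the targets announced in a round involve only bits $\kappa_{ik}$ of earlier rounds. Neither party uses test responses. So for $i\notin S$ and $k$ in the current round, the procedure sees $(\kappa_{ik},b_{ik})$ only through $g_{ik}$. This is a fair bit, independent of $b$, $\theta$ and the earlier rounds.

Consequently, given $S$, $\theta$, the earlier rounds and the current guesses, these $b_{ik}$ are still independent Bernoulli variables. The tally of a type outside $S$ is thus a martingale with total variance at most $IJ/\gamma^2$. By Doob's inequality, it ever exceeds $Z$ with probability at most $\gamma^2$. Types in $S$ form a fraction at most $\gamma$, and $\mathbb P(b_{ik}\ne H_{k,l(i)})\le2\gamma$. This proves the first claim.

Let $f_{kl}(\theta)=\mathbb E[a_{kl}\mid\theta_{kl}=\theta]$. By the first paragraph, $\theta_{kl}$ influences $a_{kl}$ only through the bits $b_{ik}$ of the active types of $S$ in group $l$. Differentiating their likelihood gives
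$$f_{kl}'(\theta)=\mathbb E\Big[a_{kl}\sum_i\frac{b_{ik}-\theta}{\theta(1-\theta)}\ \Big|\ \theta_{kl}=\theta\Big],$$
where the sum runs over those types. Integrating, the expected total tally of $S$ equals
$$\frac\gamma{1-2\gamma}\sum_{k,l}\big(f_{kl}(1-\gamma)-f_{kl}(\gamma)\big).$$

Each difference is at least $1-2\,\mathbb E|a_{kl}-H_{kl}|/(1-\gamma)$. By Eq. (9), their average is at least $1/2-q$ for small $\gamma$. On the other hand, no tally exceeds $Z+J/\gamma\le2Z$. Therefore
$$2n\sqrt{IJ}/\gamma^2\ge\gamma(1/2-q)IJL.\qquad∎$$

### C.2 Extracting the guesses

Put $t_*=\lceil\max\{t_0,\gamma^{-2}\}\rceil$. We use the fact that a task with constant score and null probability $p$ has oracle gain at least $1-p/q'$.

**Lemma C.2.** *If $J=1$ and $t_*\gamma^{-I2^L}\le T$, the designer can achieve Eq. (9).*

*Proof.* Let the $e$-th *phase* end at time $t_*\gamma^{-e}$. A phase ending at $t$ occupies a fraction at least $1-\gamma$ of $[t]$. Give question $k$ a run of $2^L$ phases, one for each task $(k,z)$.

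Call a phase ending at $t$ *accepted* if $|\mathcal R_t|\ge(1-\sqrt\gamma)t$. Let $\tau$ be the end of the first accepted phase of question $k$, and let $a_k=(a_{kl})_l$ be its vector $z$. If there is none, put $\tau=\infty$ and $a_k=0$.

Given $\theta$ and $\kappa$, the phase with $z=H_k$ ends at a deterministic time $t$, and its null probability is $\Delta_k$. Apply the power guarantee conditionally and then average:
$$\mathbb E[1-|\mathcal R_t|/t]\le\gamma+\mathbb E\Delta_k/q'+\varepsilon=O(\gamma).$$
By Markov's inequality, $\mathbb P(\tau=\infty)=O(\sqrt\gamma)$.

Now consider the designer that behaves identically until $\tau$ and then plays only the all-null task. Let $V$ count the false selections at time $\tau$. Every later candidate is null, so $\mathrm{FDP}_T\ge V/\tau$ whatever the procedure does next. Moreover,
$$\frac V\tau\ge\frac1L\sum_l|a_{kl}-H_{kl}|-\Delta_k-\Omega-\gamma-\sqrt\gamma,$$
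where $\Omega$ is the largest deviation of a phase's null frequency from its null probability.

A phase of length $s$ has expected deviation at most $1/(2\sqrt s)$. Summing over the geometrically growing phases gives $\mathbb E\Omega=O(\gamma)$. The bounds $\mathrm{FDR}_T\le q$ and $\mathbb P(\tau=\infty)=O(\sqrt\gamma)$ now give Eq. (9) for each $k$. ∎

**Lemma C.3.** *There is $c>0$ such that, for large $T$, the designer can achieve Eq. (9) with $L=1$ whenever $J\le I\le cr$ and $IJ\le cT$.*

*Proof.* Divide each round into $J$ equal stretches, and present task $(k,1)$ in the stretch of question $k$. Let $\chi_j$ indicate that candidate $j$ is selected by the end of its round. Let $a_k$ be the average of $\chi_j$ over the stretch. Since $H_k$ is binary, $|a_k-H_k|$ is the average of $|\chi_j-H_k|$.

For $j$ in this stretch,
$$\mathbb P(1-N_j\ne H_k)=\mathbb E\Delta_k\le4\gamma,\qquad v_j\ge H_k-\Delta_k/q'.$$
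Writing $|\chi_j-H_k|=\chi_j(1-H_k)+H_k-\chi_jH_k$, we obtain
$$\mathbb E|\chi_j-H_k|\le\mathbb E[\chi_jN_j]+\mathbb E[v_j-\chi_j(1-N_j)]+O(\gamma).\tag{10}$$
Also, $\mathrm{FDR}_t\le q$ bounds the expected number of false selections by $qt$. We use one of two schedules.

*Geometric rounds.* Let round $e$ end at time $Jt_*\gamma^{-e}$, and apply Eq. (1) at the end of each round. Earlier rounds occupy a fraction at most $\gamma$ of the elapsed time. So the average of Eq. (10) over the round is at most $q+O(\gamma)$. For small $c$, this schedule fits in $[T]$ if $I\le2c\log T$.

*Equal rounds.* Give each round length $J\lceil t_*+D/(\gamma J)\rceil$, and apply Eq. (1) at the end of the last round. A candidate counted in $\mathrm{TP}$ has $\chi_j=1$ unless it arrives in the last $D$ timesteps of its round. Such arrivals form a fraction at most $\gamma$. The overall average of Eq. (10) is again at most $q+O(\gamma)$. For small $c$, this schedule fits if $IJ\le cT$ and $I\le2cT/D$.

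Since $I\le cr$, at least one schedule fits. ∎

## D Proofs of the Main Theorems

### D.1 Proof of Theorems 4 and 5

**Upper bounds.** By Lemma B.2, Lemmas B.3 and B.4 give
$$n^*\lesssim\sqrt T,\qquad n^*\lesssim\sqrt\lambda\log(2+\log T/\lambda).$$
If $\lambda>r$, the second bound is $O(\sqrt\lambda)$.

Suppose $D$ exceeds the constant epoch length required in Lemmas B.5 and B.6. Algorithm 2 has $O(r)$ epochs. With Lemma B.6(i), it uses $O(r)$ points. With Lemma B.6(ii), it uses $O(\nu r)$ tests, and hence $O(\sqrt{\nu r})$ points by Lemma B.1 with $K=m$. For smaller $D$ we have $r\asymp T$, and both bounds follow from $n^*\lesssim\sqrt T$.

**Lower bounds.** Apply Lemmas C.1 and C.3, first with $J=1$ and then with $J=I$. Taking $I$ as large as permitted gives
$$n^*\gtrsim\sqrt{\min\{\lambda,r\}},\qquad n^*\gtrsim\min\{\sqrt\nu,\sqrt T,r\}.$$
This proves Theorem 5(b). It also proves Theorem 5(a) when $\lambda\gtrsim\log T$.

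For the remaining case, let $m_0\asymp\log T$ be the largest integer with $t_*\gamma^{-m_0}\le T$, and suppose $2\lambda\le m_0$. Apply Lemmas C.1 and C.2 with $I=\lambda$ and $L=\lfloor\log_2(m_0/\lambda)\rfloor$. They give
$$n^*\gtrsim\sqrt\lambda\log(2+\log T/\lambda).$$

Eq. (2) follows by setting $\lambda=\nu=d$. When $d\le r$, its first term is $O(\sqrt{d+\log T})=O(\sqrt r)$, and so is the minimum up to a constant.

For Theorem 4, a finite $\lambda$ is eventually at most $r$, so part (a) applies. If $\lambda=\infty$, the two sides of part (b) match both for fixed finite $\nu$ and for $\nu=\infty$. The stronger FDP guarantee comes from Lemma B.2. The feature distribution in Appendix C is uniform and can be given to the procedure. ∎

### D.2 Proof of Theorem 7

Suppose $\nu<\infty$. Set aside the $n_0$ points of (T5). Choose one representative region for each membership pattern on their responses. There are at most $2^{n_0}$ representatives, and none can repeat along a path of a question tree. Their class therefore has $\lambda\le2^{n_0}$.

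Run Algorithm 1 with each target replaced by its representative, both in $h$ and in the tests. Add the event of (T5) to $\mathcal G$. Since targets are common, the replacement changes each $e_j(O)$ by at most $B\zeta$. Silence in Step 2 still implies that the average of $e_j(S_j)$ is at most $3B\zeta$. A draw with $e_j(O)\le-3B\zeta$ still forces an alarm in Step 3. The proof of Lemma B.4 therefore applies and gives $n^*\lesssim\log\log T$.

The matching lower bound is Lemmas C.1 and C.2 with $I=J=1$ and $L=\lfloor\log_2m_0\rfloor$, which uses one fixed target.

If $\nu=\infty$, the construction with $I=J$ uses only common targets. Both bounds of Theorem 4 then apply. ∎

## References

- N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.
- P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
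- G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- C. Fannjiang, S. Bates, A. Angelopoulos, J. Listgarten, M. Jordan. Conformal prediction under feedback covariate shift for biomolecular design. *PNAS*, 2022.
- V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.
- L. Fischer, Z. Xu, A. Ramdas. An online generalization of the (e-)Benjamini–Hochberg procedure. arXiv:2407.20683, 2024.
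- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- S. Hanneke, S. Moran, J. Shafer. A trichotomy for transductive online learning. *NeurIPS*, 2023.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- Y. Jin, E. Candès. Selection by prediction with conformal p-values. *JMLR*, 2023.
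- K. Liu, H. Xi, C.-M. Vong, H. Wei. Online conformal selection with accept-to-reject changes. arXiv:2508.13838, 2025.
- R. Livni. Making progress based on false discoveries. arXiv:2204.08809, 2022.
- L. Lu, Y. Huo, H. Ren, Z. Wang, C. Zou. Feedback-enhanced online multiple testing with applications to conformal selection. arXiv:2509.03297, 2025.
- X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
- D. Prinster, S. Stanton, A. Liu, S. Saria. Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*, 2024.
- T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
- Z. Sun, C. Yu, R. Ming, B. Jing. Conformal selection for hierarchical streaming data. arXiv:2611.26328, 2026.
- G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.
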